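# Representing the Second-Order Cone by a p-Order Cone and Its Dual

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conic form of the problem of minimizing a sum of $p$-norms, $1<p<\infty$, involves two cones, the $p$-order cone and its dual. We ask when finitely many copies of these cones, with linear constraints and auxiliary variables, describe the second-order cone exactly. They do so if and only if $p$ is algebraic and every root of its minimal polynomial has real part greater than 1. Thus $p=3+\sqrt2$ works, while $2+\sqrt2$ and $\pi$ do not. When the condition fails, every closed semialgebraic set that the two cones describe is a polyhedron. More generally, we give a criterion for a finite set of exponents in $(1,\infty)$. It is always necessary, and it is sufficient when the exponents are algebraic or at most three in number.

**Key words.** Minimizing a sum of norms, $p$-order cone, second-order cone, extended formulation, Galois conjugates, stable polynomial.

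**AMS subject classifications.** 90C25, 52A20, 12H05, 14P10.

## 1 Introduction

Given vectors $c_i\in\mathbb R^d$, matrices $A_i\in\mathbb R^{n\times d}$ and an exponent $1<p<\infty$, consider the problem

$$\min_{x\in\mathbb R^n}\ \sum_{i=1}^m\|c_i-A_i^Tx\|_p. \tag{1.1}$$

Xue and Ye solved the Euclidean case by a primal-dual method over the second-order cone [16], and then treated general $p$ [17]. The obstacle they emphasize is that the $p$-order cone is not self-dual for $p\ne2$. Their primal-dual iterates therefore lie in a product of $p$-order and $q$-order cones, where $1/p+1/q=1$.

Several relations among these cones are known. For rational $p$, the $p$-order cone can be written exactly with second-order cones [2, 4], and the size of such formulations is studied in [5]. In the other direction, the Euclidean plane embeds isometrically in a finite-dimensional $\ell_p$ space only when $p$ is an even integer; see [11]. Ito and Lourenço [10] proved that different exponents in $(1,\infty)$ give nonisomorphic cones for $d\ge2$, so no change of inner product restores self-duality. These negative results do not allow auxiliary variables. The obstructions of Fawzi [8] and Saunderson [14] do allow them, but rest on facial structure, which is the same for all these cones.

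This suggests a converse to the passage from [16] to [17]: *For which $p$ is the Euclidean problem exactly a conic program over the $p$-order cone and its dual?*

We show that the answer depends on the Galois conjugates of $p$. The two cones represent the second-order cone if and only if

$$p\text{ is algebraic and each of its conjugates has real part greater than }1. \tag{1.2}$$

Equivalently, the minimal polynomial of $1-p$ is Hurwitz stable. We know of no earlier representation of the second-order cone by $p$-order cones with irrational exponents.

We deduce (1.2) from a criterion for finite sets of exponents. The criterion is necessary in all cases, and sufficient for sets of algebraic exponents and for sets of at most three real exponents. We also exhibit four transcendental exponents that together represent the second-order cone.

The proofs use the correspondence between lifts and slack factorizations of Gouveia, Parrilo and Thomas [9]. From Scheiderer [15] we take the idea of treating a slack function locally as a tensor. Necessity rests on the differential algebra of Ax [3] and Rosenlicht [13], which Zilber [18] also applied to irrational powers. For sufficiency we turn an identity between quadratic forms into an exact lift. These identities resemble Lyapunov equations and Agler's decompositions [1].

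Section 2 contains the definitions. Section 3 proves necessity, Section 4 gives the construction, and Section 5 joins the two. Applications and examples occupy Sections 6 and 7, and Section 8 lists what remains open.

## 2 Conic formulation

The $p$-order cone is

$$K_p^d=\{(t;s)\in\mathbb R\times\mathbb R^d:\ t\ge\|s\|_p\},$$

and its dual is $K_q^d$. We write $K_p$ for the three-dimensional cone $K_p^2$. Fix a finite set $\mathcal P=\{p_1,\dots,p_r\}\subset(1,\infty)$ and put $\alpha_i=1/p_i$.

**Definition 2.1** A set $S$ is *$\mathcal P$-representable* if

$$S=\{x:\ \mathcal A(x;y)\in\mathcal K\ \text{ for some } y\}, \tag{2.1}$$

where $\mathcal A$ is a real affine map and $\mathcal K$ is a finite product of half-lines and cones $K_p^d$ with $p\in\mathcal P$ and $d$ arbitrary.

Representable sets are convex. They are closed under finite intersections, Minkowski sums, and affine images and preimages. The cone $K_2^d$ can be written with $d-1$ copies of $K_2$, so it suffices to study $K_2$.

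The letters $\sigma,\rho$ denote field automorphisms of $\mathbb C$, not necessarily continuous. The images of an algebraic number under these are its conjugates, and the images of a transcendental number are all transcendental numbers. Only rational numbers are fixed by all of them. Every embedding of a number field in $\mathbb C$ extends to an automorphism.

**Definition 2.2** A nonzero vector $w\in\mathbb Z^r$ with $w\ge0$ is *balanced* if $k(w):=\sum_iw_i\alpha_i$ is an integer. The set $\mathcal P$ satisfies *condition* (C) if for every $\sigma$ there is a balanced $w$ with

$$\sum_iw_i\,|\sigma(\alpha_i)|^2<k(w). \tag{C}$$

The vector $w$ may depend on $\sigma$. Our representations will come from the following local form of the factorization theorem of [9].

**Lemma 2.1** *Suppose that for $u,v$ in an interval $[u_1,u_2]$, $u_1<u_2$, we have a finite sum*

$$(e^u-e^v)^2=\sum_bA_b(u)^TB_b(v),$$

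*where each $A_b$ takes values in a cone $K_{p(b)}$, $p(b)\in\mathcal P$, and $B_b$ takes values in its dual. Then $K_2$ is $\mathcal P$-representable.*

**Proof.** Let $S$ consist of the points $(x_0;x_1;x_2)$ with $e^{u_1}x_0\le x_1\le e^{u_2}x_0$ for which there are $a_b\in K_{p(b)}$ satisfying

$$x_2-2e^vx_1+e^{2v}x_0=\sum_ba_b^TB_b(v)\qquad\text{for all }v\in[u_1,u_2].$$

These linear equations have finitely many unknowns, so finitely many of them suffice. Hence $S$ is a representable cone. It contains $(1;e^u;e^{2u})$ for $u\in[u_1,u_2]$.

On $S$ we have $x_0\ge0$, and the right side above is nonnegative. If $x_0>0$, choosing $e^v=x_1/x_0$ gives $x_0x_2\ge x_1^2$. If $x_0=0$, then $x_1=0$ and $x_2\ge0$. After a linear change of coordinates, $S$ is therefore a subcone of $K_2$ containing an arc of extreme rays. Finitely many rotations of this arc cover all extreme rays, and the sum of the corresponding copies of $S$ is $K_2$. □

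## 3 A necessary condition

We will differentiate a slack factorization as though each exponent $\alpha_i$ were $\sigma(\alpha_i)$. The first task is to show that this is legitimate.

### 3.1 Derivations

Let $J\subset(0,\infty)$ be an open interval, and let $\mathcal M$ be the field of quotients of complex-valued analytic functions on $J$. A *derivation* is a $\mathbb C$-linear map $\partial:\mathcal M\to\mathcal M$ obeying the product rule. Derivations form a vector space over $\mathcal M$ that is closed under commutators. We use the following result.

**Fact** ([13, Proposition 4]; see also [3]). *Let $\mathcal M_0\supset\mathbb C$ be a subfield of $\mathcal M$. Let finitely many $\gamma_l\in\mathcal M_0$ be linearly independent over $\mathbb Q$, and let $f_l\in\mathcal M$ be nonzero. If $\sum_l\gamma_l\,\partial f_l/f_l=0$ for every derivation vanishing on $\mathcal M_0$, then each $f_l$ is algebraic over $\mathcal M_0$.*

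Let $z_1,\dots,z_n$ be positive analytic functions on $J$ such that no monomial $z^g$ with $0\ne g\in\mathbb Z^n$ is constant. Put

$$L(\partial)=(\partial z_1/z_1;\dots;\partial z_n/z_n),$$

$$Z=\{\xi\in\mathcal M^n:\ \xi^TL(\partial)=0\text{ for all }\partial\},\qquad \Lambda=\{c\in\mathbb C^n:\ c^TL(d/du)=0\}.$$

The vectors $L(\partial)$ form the annihilator $Z^\perp$, and $\Lambda$ contains no nonzero rational vector. For a subspace $E\subset\mathbb C^n$, let $\langle E\rangle$ be its span over $\mathcal M$. Call $E$ *rational* if rational vectors span it. Automorphisms act on $\mathbb C^n$ entrywise.

The proof of the next lemma follows the method of [3].

**Lemma 3.1** *If $Z\cap\langle E\rangle\ne0$, there is a nonzero rational subspace $H$ such that*

$$\langle H\rangle=\langle E\cap H\rangle+(Z\cap\langle H\rangle),$$

*and the sum is not direct.*

**Proof.** Take a minimal rational $H$ with $Z\cap\langle E\cap H\rangle\ne0$, and a basis $c^1,\dots,c^e$ of $E\cap H$. Let $\mathcal D$ be the set of derivations with $(c^i)^TL(\partial)=0$ for all $i$. Let $\mathcal M_0$ be the subfield on which all of $\mathcal D$ vanishes.

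Choose $0\ne\xi=\sum_if_ic^i\in Z$ with the fewest nonzero coefficients, one of them equal to 1. For any two derivations,

$$\partial L(\partial')=\partial'L(\partial)+L([\partial,\partial']).$$

Hence, for $\partial\in\mathcal D$ and arbitrary $\partial'$,

$$0=\partial\big(\xi^TL(\partial')\big)=(\partial\xi)^TL(\partial')+\sum_if_i\,\partial'\big((c^i)^TL(\partial)\big)+\xi^TL([\partial,\partial'])=(\partial\xi)^TL(\partial').$$

So $\partial\xi\in Z$. It has fewer nonzero coefficients than $\xi$, and must vanish. Thus $\xi\in\mathcal M_0^n$.

Write $\xi=\sum_l\gamma_lg^l$, with $g^l\in\mathbb Z^n$ and with $\gamma_l\in\mathcal M_0$ independent over $\mathbb Q$. Every rational linear equation satisfied by $\xi$ is satisfied by each $g^l$, so $g^l\in H$. Since taking spans over $\mathcal M$ commutes with intersections, minimality shows that the $g^l$ span $H$.

By the Fact, each $z^{g^l}$ is algebraic over $\mathcal M_0$, and is therefore annihilated by $\mathcal D$. So $H$ is orthogonal to $L(\mathcal D)=(Z+\langle E\cap H\rangle)^\perp$. This gives $\langle H\rangle\subset Z+\langle E\cap H\rangle$, and the decomposition follows. Both summands contain $\xi$. □

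**Lemma 3.2** *Let $0\ne g\in\mathbb Z^n$. For every $\sigma$ we have $Z\cap\langle\sigma\Lambda\rangle=0$, and there is a derivation with $g^TL(\partial)=1$ and $c^TL(\partial)=0$ for all $c\in\sigma\Lambda$.*

**Proof.** Suppose that $Z\cap\langle\Lambda\rangle\ne0$ and apply Lemma 3.1 to $\Lambda$. Both summands are orthogonal to $L(d/du)$, so $H\subset\Lambda$, which is impossible. Now put $E=\Lambda+\mathbb Cg$. The vector $L(d/du)$ is orthogonal to $Z$ and $\Lambda$ but not to $g$, so also $Z\cap\langle E\rangle=0$.

If $Z\cap\langle\sigma E\rangle\ne0$, Lemma 3.1 gives a rational $H$ with

$$\dim(\sigma E\cap H)+\dim(Z\cap\langle H\rangle)>\dim H.$$

Since $\sigma H=H$, the first term equals $\dim(E\cap H)$. This forces $Z\cap\langle E\rangle\ne0$, a contradiction. Hence $Z\cap\langle\sigma\Lambda+\mathbb Cg\rangle=0$.

As $g\notin\sigma\Lambda$, it follows that $g\notin Z+\langle\sigma\Lambda\rangle$. Some vector is then orthogonal to $Z$ and $\sigma\Lambda$ and has product 1 with $g$. It lies in $Z^\perp$, so it has the form $L(\partial)$. □

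### 3.2 Factorization along a curve

**Lemma 3.3** *Suppose that a closed semialgebraic set $S$, not a polyhedron, is $\mathcal P$-representable. Then on some open interval $J\subset(0,\infty)$ there are analytic semialgebraic curves $x(u),\nu(u)$, with $\nu^Tx'=0$ and $\kappa:=-(\nu')^Tx'>0$, such that*

$$\nu(v)^T(x(u)-x(v))=\sum_bt_b(u)\tau_b(v)\Big(1-\sum_jP_{bj}(u)^{\beta_b}P_{bj}(v)^{1-\beta_b}\Big). \tag{3.1}$$

*Here the sums are finite, $\beta_b\in\{\alpha_1,\dots,\alpha_r\}$, the functions $t_b,\tau_b,P_{bj}$ are positive and analytic, and $\sum_jP_{bj}=1$.*

**Proof.** We may assume that $S$ has interior points. Finitely many connected analytic semialgebraic hypersurfaces form a dense subset of its boundary. If the inner unit normal were constant on each, finitely many supporting hyperplanes would cover the boundary, and $S$ would be a polyhedron. So the second fundamental form is nonzero somewhere. Choose an analytic semialgebraic boundary curve $x(u)$ there, with inner unit normal $\nu(u)$, such that $\kappa\ne0$. Convexity gives $\kappa>0$.

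Take a relative interior point of the feasible set in (2.1). Suppose that a $p$-order cone constraint is not strict at this point. Then it takes values in a proper face, which is a ray or the origin, on the whole feasible set. Replace each such constraint by linear ones.

The remaining nonpolyhedral constraints are strictly feasible. The affine function $\nu(v)^T(x-x(v))$ has minimum 0 on $S$, so conic duality gives $B(v)\in\mathcal K^*$ with

$$\nu(v)^T(x-x(v))=\mathcal A(x;y)^TB(v)\qquad\text{for all }x,y.$$

Choose also $y(u)$ with $A(u):=\mathcal A(x(u);y(u))\in\mathcal K$.

All these conditions are definable in the real exponential field. By definable choice [6] and piecewise analyticity of definable functions [7], we may take $A$ and $B$ analytic after shrinking $J$. Shrink $J$ again so that each coordinate vanishes identically or nowhere.

Since $A(u)^TB(u)=0$, each block satisfies $A_b(u)^TB_b(u)=0$. Discard the blocks in which $A_b$ or $B_b$ vanishes. These include all half-lines. In any other block write $A_b=(t;s)$ and $B_b=(\tau;\eta)$, with $t,\tau>0$. Equality holds in Hölder's inequality, so

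$$|s_j/t|^p=|\eta_j/\tau|^q=:P_j,\qquad s_j\eta_j\le0,\qquad\sum_jP_j=1.$$

The signs are constant on $J$. Dropping the indices with $P_j\equiv0$ gives (3.1). □

### 3.3 Conjugating the exponents

**Theorem 3.1** *If some closed semialgebraic set other than a polyhedron is $\mathcal P$-representable, then $\mathcal P$ satisfies* (C).

**Proof.** Consider the multiplicative group generated by the functions $u$, $P_{bj}$ and $P_{bj}^{\beta_b}$ of Lemma 3.3, modulo constants. It is finitely generated and torsion-free, so it has a basis $z_1,\dots,z_n$. Let $[f]\in\mathbb Z^n$ be the exponent vector of a member $f$. Then $\partial f/f=[f]^TL(\partial)$. Ordinary differentiation shows that $[P_{bj}^{\beta_b}]-\beta_b[P_{bj}]\in\Lambda$. Hence

$$[P_{bj}^{\beta_b}]-\rho(\beta_b)[P_{bj}]\in\rho\Lambda\qquad\text{for every }\rho. \tag{3.2}$$

An identity $\sum_lf_l(u)g_l(v)=0$ implies $\sum_l(Tf_l)(T'g_l)=0$ for any $\mathbb C$-linear maps $T,T'$ of $\mathcal M$, as one sees by expanding the $g_l$ in a basis. So we may apply derivations separately to the two variables of (3.1) and then set $v=u$. The functions on its left side are algebraic over $\mathbb C(u)$, and so satisfy $\partial f=f'\,\partial u$.

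*First order.* Put $c_b=t_b\tau_b$. Applying an arbitrary derivation in the first variable, and using $\nu^Tx'=0$, gives

$$\zeta:=\sum_bc_b\sum_jP_{bj}[P_{bj}^{\beta_b}]\in Z.$$

Also $\xi_b:=\sum_jP_{bj}[P_{bj}]\in Z$, because $\sum_jP_{bj}=1$. By (3.2), the vector $\zeta-\sum_b\rho(\beta_b)c_b\xi_b$ lies in $Z\cap\langle\rho\Lambda\rangle$. Lemma 3.2 yields

$$\sum_b\rho(\beta_b)\,c_b\,\xi_b=\zeta\qquad\text{for every }\rho. \tag{3.3}$$

*Second order.* Fix $\sigma$. By (3.2) and Lemma 3.2 with $g=[u]$, there is a derivation with

$$\partial u=u,\qquad\partial\big(P_{bj}^{\beta_b}\big)=\sigma(\beta_b)P_{bj}^{\beta_b-1}\,\partial P_{bj}.$$

Let $\bar\partial f=\overline{\partial\bar f}$, which is again a derivation. Choose $u_0\in J$ where all $\partial P_{bj}$ are finite, and define

$$w_i=\sum_{b:\ \beta_b=\alpha_i}c_b\sum_j\frac{|\partial P_{bj}|^2}{P_{bj}}\ \bigg|_{u=u_0}\ \ge0.$$

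Apply $\partial$ to the first variable of (3.1) and $\bar\partial$ to the second. The terms containing $\partial t_b$ or $\bar\partial\tau_b$ vanish, since $\sum_jP_{bj}=1$ and $\sum_j\partial P_{bj}=0$. What remains is

$$\sum_iw_i\big(\sigma(\alpha_i)-|\sigma(\alpha_i)|^2\big)=\kappa(u_0)u_0^2>0. \tag{3.4}$$

Next apply $\partial$ to the entries of (3.3) and take the product with $L(\bar\partial)$. Since $\xi_b^TL(\bar\partial)=0$, we find that

$$\sum_iw_i\,\rho(\alpha_i)\ \text{ does not depend on }\rho. \tag{3.5}$$

In particular, (3.4) says that $\sum_iw_i|\sigma(\alpha_i)|^2<\sum_iw_i\alpha_i$.

*Rounding.* Statement (3.5) is a linear system in $w$ with rows $(\rho(\alpha_i)-\rho'(\alpha_i))_i$. Automorphisms permute these rows, so the reduced echelon form of the system is rational. Rational points are therefore dense in its cone of nonnegative solutions. Replace $w$ by a rational solution close enough to keep the strict inequality. By (3.5), $\sum_iw_i\alpha_i$ is now fixed by all automorphisms, and so is rational. A positive multiple of $w$ is balanced and satisfies (C). □

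## 4 Construction of a representation

For a balanced $w$, a real number $\gamma$ and a $\mathbb Q$-linear map $\phi:\mathbb R\to\mathbb R$, put

$$Q_{w,\gamma}(\phi)=k(w)\,\phi(\gamma)^2-\sum_iw_i\,\phi(\alpha_i\gamma)^2.$$

A *certificate* is a finite identity

$$\phi(1)^2=\sum_j\lambda_j\,Q_{w^j,\gamma_j}(\phi)\quad\text{for all }\phi,\qquad\lambda_j>0. \tag{4.1}$$

It involves only finitely many values of $\phi$, so it is an ordinary identity between quadratic forms. We show that every certificate produces a representation of $K_2$.

### 4.1 Hölder kernels

A *kernel* is a finite sum $R(u,v)=\sum_la_l(u)b_l(v)$ of products of continuous real functions on $\mathbb R$. Call it *positive* if $R(0,0)>0$. For $\alpha=1/p$ with $p\in\mathcal P$, $c>0$ and $\gamma\in\mathbb R$, define the Hölder kernel

$$(1+ce^{\gamma u})^{\alpha}(1+ce^{\gamma v})^{1-\alpha}-\big(1+ce^{\alpha\gamma u+(1-\alpha)\gamma v}\big). \tag{4.2}$$

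It is the inner product of

$$\big((1+ce^{\gamma u})^\alpha;\,1;\,(ce^{\gamma u})^\alpha\big)\in K_p\quad\text{and}\quad\big((1+ce^{\gamma v})^{1-\alpha};\,-1;\,-(ce^{\gamma v})^{1-\alpha}\big)\in K_q.$$

Let $\mathcal C$ be the set of finite sums of products of a positive kernel and a Hölder kernel. It is closed under addition, under multiplication by positive kernels, and under the substitutions $(u,v)\mapsto(\epsilon u,\epsilon v)$. From now on, $t=u-v$.

**Lemma 4.1** *Let $s(t)=\sum_{a=1}^nc_ae^{\delta_at}$ be a real exponential sum with $s(0)=1$. If $s(t)(e^t-1)^2\in\mathcal C$, then $K_2$ is $\mathcal P$-representable.*

**Proof.** We first remove the factor $s$. Put $f=(e^t-1)^2$ and $s_j(t)=s(jt/n!)$ for $j=1,\dots,n$. Scaling gives $s_j\cdot(e^{jt/n!}-1)^2\in\mathcal C$. Since $n!/j$ is an integer, $(e^t-1)/(e^{jt/n!}-1)$ is a positive kernel. Hence $s_jf\in\mathcal C$.

Let $z_a=e^{\delta_at/n!}$, and define kernels $r_j$ by

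$$\prod_{a=1}^n(1-T/z_a)=1-\sum_{j=1}^nr_jT^j.$$

Set $T=z_a$, multiply by $c_a$ and sum over $a$. This gives $\sum_jr_js_j=1$. With $\bar s=\frac1n\sum_js_j$, the kernels $\tilde r_j=\frac1n+(1-\bar s)r_j$ are positive and also satisfy $\sum_j\tilde r_js_j=1$. Thus $f\in\mathcal C$, and so $(e^u-e^v)^2=e^{2v}f\in\mathcal C$.

Next, a positive kernel is a sum of products $a(u)b(v)$ with $a(0),b(0)>0$, as in [15, Proposition 3.5]. Indeed, write it as

$$R(0,0)+a_0(u)+b_0(v)+\sum_{l\ge1}a_l(u)b_l(v),$$

with all $a_l,b_l$ vanishing at 0. Substitute $a_lb_l=(\epsilon+a_l)(\epsilon+b_l)-\epsilon^2-\epsilon a_l-\epsilon b_l$. For small $\epsilon>0$, the terms other than these products split into a function of $u$ and a function of $v$, both positive at 0.

Absorb these factors into the vectors following (4.2). Lemma 2.1 then applies on a small interval around 0. □

### 4.2 Cancelling the irrational powers

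Fix a balanced $w$ and a real $\gamma$. Write $k=k(w)$ and $N=\sum_iw_i$, so that $0<k<N$. Define polynomials in $X$ by

$$U=(1+Xe^{\phi(\gamma)})^k(1+X)^{N-k},\qquad V=\prod_i(1+Xe^{\phi(\alpha_i\gamma)})^{w_i}.$$

Because $w$ is balanced,

$$\sum_iw_i\,\phi(\alpha_i\gamma)=k\,\phi(\gamma). \tag{4.3}$$

So $U$ and $V$ have the same leading and constant coefficients, and

$$U-V=\sum_{h=1}^{N-1}F_h(\phi)X^h.$$

Let $\hat F_h$ be the kernel obtained from $F_h$ by taking $\phi(\delta)=t\delta$. Put

$$\mu_h=\int_0^\infty\frac{X^{h-1}}{(1+X)^N}\,dX,\qquad h=1,\dots,N-1.$$

**Lemma 4.2** *If $\lambda>0$ and $R_h$ are kernels with $R_h(0,0)=\lambda\mu_h$, then $\sum_hR_h\hat F_h\in\mathcal C$.*

**Proof.** Fix $c>0$. List the Hölder kernels (4.2) as $U_l-V_l$, $l=1,\dots,N$, taking $\alpha_i$ exactly $w_i$ times. All $U_l$ and $V_l$ are positive kernels. Therefore

$$E_c:=\prod_lU_l-\prod_lV_l=\sum_lU_1\cdots U_{l-1}(U_l-V_l)V_{l+1}\cdots V_N\in\mathcal C.$$

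The two products are $U$ and $V$ at $X=ce^{\gamma v}$ and $\phi(\delta)=t\delta$. Thus $E_c=\sum_hc^he^{h\gamma v}\hat F_h$.

The vector $\mu$ is interior to the convex cone generated by the vectors $(c;c^2;\dots;c^{N-1})$, $c>0$. Indeed, a nonzero polynomial $\sum_ha_hX^h$ that is nonnegative on $(0,\infty)$ has $\sum_ha_h\mu_h>0$. We can therefore write $\mu_h=\sum_l\theta_lc_l^h$, with all $\theta_l>0$ and at least $N-1$ distinct nodes $c_l>0$.

The matrix $(c_l^h)_{h,l}$ has a right inverse. So there are kernels $S_l$ with

$$S_l(0,0)=\lambda\theta_l,\qquad\sum_lc_l^hS_l=e^{-h\gamma v}R_h.$$

Then $\sum_hR_h\hat F_h=\sum_lS_lE_{c_l}\in\mathcal C$. □

The next lemma explains the choice of the numbers $\mu_h$. It is a form of the inversion formula for the dilogarithm.

**Lemma 4.3** *We have $Q_{w,\gamma}=2\sum_hm_hF_h$, where $m_h$ is a function of the values $\phi(\gamma),\phi(\alpha_i\gamma)$ that is analytic near 0, and $m_h(0)=\mu_h$.*

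**Proof.** Taylor's formula gives

$$\log\frac{1+Xe^y}{1+X}-\frac{yX}{1+X}=\int_0^y(y-\theta)\frac{Xe^\theta}{(1+Xe^\theta)^2}\,d\theta.$$

Integrating against $dX/X$ over $(0,\infty)$ gives $y^2/2$. Take $k$ times this identity at $y=\phi(\gamma)$, and subtract $w_i$ times it at $y=\phi(\alpha_i\gamma)$ for each $i$. The linear terms cancel by (4.3), so

$$\frac12Q_{w,\gamma}=\int_0^\infty(\log U-\log V)\frac{dX}X=\int_0^\infty\!\!\int_0^1\frac{U-V}{\theta U+(1-\theta)V}\,d\theta\,\frac{dX}X.$$

We may therefore take

$$m_h=\int_0^\infty\!\!\int_0^1\frac{X^{h-1}}{\theta U+(1-\theta)V}\,d\theta\,dX.$$

As the arguments tend to 0, even through complex values, $U/(1+X)^N$ and $V/(1+X)^N$ tend to 1 uniformly in $X>0$. Hence $m_h$ is analytic near 0, and $m_h(0)=\mu_h$. □

### 4.3 From a certificate to a representation

**Theorem 4.1** *If $\mathcal P$ has a certificate, then $K_2$ is $\mathcal P$-representable using only three-dimensional cones and half-lines.*

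**Proof.** Let $\omega_1,\dots,\omega_n$ be a basis of the additive group generated by the numbers $1$, $\gamma_j$ and $\alpha_i\gamma_j$. The values $y_a=\phi(\omega_a)$ are independent real variables. Let

$$\mathcal S=\mathbb R[e^{\pm y_1},\dots,e^{\pm y_n}],$$

and let $\mathfrak m$ be its ideal of functions vanishing at $y=0$. The ring $\mathcal S$ contains $f=(e^{\phi(1)}-1)^2$ and the coefficients $F_{jh}$ belonging to the pairs $(w^j,\gamma_j)$. Let $I$ be the ideal generated by the $F_{jh}$, and let $\mu_{jh}$ be the corresponding integrals.

The quotient $f/\phi(1)^2$ is analytic and equals 1 at the origin. By (4.1) and Lemma 4.3,

$$f-\sum_{j,h}2\lambda_j\mu_{jh}F_{jh}\ \in\ \mathfrak mI\cdot\mathbb R[[y]].$$

The ring $\mathbb R[[y]]$ is the completion of the Noetherian local ring $\mathcal S_{\mathfrak m}$. Every ideal of such a ring is the contraction of its extension to the completion [12, Theorems 7.5 and 8.14]. So the displayed element lies in $\mathfrak mI\,\mathcal S_{\mathfrak m}$. Clearing denominators gives $s,R_{jh}\in\mathcal S$ with

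$$sf=\sum_{j,h}R_{jh}F_{jh},\qquad s(0)=1,\qquad R_{jh}(0)=2\lambda_j\mu_{jh}.$$

Substitute $y_a=\omega_at$. By Lemma 4.2 the right side belongs to $\mathcal C$, and Lemma 4.1 finishes the proof. □

## 5 The criterion

Condition (C) treats each automorphism separately. For algebraic exponents, these separate inequalities can be assembled into one certificate.

**Lemma 5.1** *If all exponents in $\mathcal P$ are algebraic and* (C) *holds, then $\mathcal P$ has a certificate.*

**Proof.** Discard the exponents that occur in no balanced vector. Let $\mathbb F$ be the number field generated by the others. For embeddings $\sigma,\rho$ of $\mathbb F$ in $\mathbb C$, put

$$G_w(\sigma,\rho)=k(w)-\sum_iw_i\,\sigma(\alpha_i)\overline{\rho(\alpha_i)}.$$

We claim that for each pair $\sigma,\rho$, some balanced $w$ has $G_w(\sigma,\rho)\ne0$. Otherwise, extend $\sigma$ to $\mathbb C$ and apply $\sigma^{-1}$. With $\rho'=\sigma^{-1}\bar\rho$, we get $k(w)=\sum_iw_i\alpha_i\rho'(\alpha_i)$ for all balanced $w$. For the vector $w$ that (C) assigns to $\rho'$, both $\sum_iw_i|\rho'(\alpha_i)|^2$ and $\sum_iw_i\alpha_i^2$ are less than $k(w)$. This contradicts the Cauchy–Schwarz inequality and proves the claim.

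Suppose that there is no certificate. In the finite-dimensional space of quadratic forms in $\phi|_{\mathbb F}$, separate $\phi(1)^2$ from the convex cone generated by the $Q_{w,\gamma}$ with $\gamma\in\mathbb F$. We obtain a nonzero symmetric $\mathbb Q$-bilinear form $M:\mathbb F\times\mathbb F\to\mathbb R$ such that $M(1,1)\le0$ and

$$k(w)M(\gamma,\gamma)-\sum_iw_iM(\alpha_i\gamma,\alpha_i\gamma)\ge0$$

for all $\gamma\in\mathbb F$ and all balanced $w$.

Extend $M$ to a Hermitian form on $\mathbb F\otimes_{\mathbb Q}\mathbb C$. This space has a basis $e_\sigma$ with $\alpha_ie_\sigma=\sigma(\alpha_i)e_\sigma$ and $1=\sum_\sigma e_\sigma$. In this basis our conditions become

$$\sum_{\sigma,\rho}M_{\sigma\rho}\le0,\qquad\big[M_{\sigma\rho}\,G_w(\sigma,\rho)\big]\succeq0\ \text{ for all balanced }w. \tag{5.1}$$

If $M_{\sigma\sigma}=0$, then row $\sigma$ of every matrix in (5.1) vanishes. By the claim, so does row $\sigma$ of $M$. Hence $M$ is supported on $\Omega\times\Omega$, where $\Omega=\{\sigma:M_{\sigma\sigma}\ne0\}$ is nonempty.

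For $\sigma\in\Omega$, condition (C) and (5.1) give $M_{\sigma\sigma}>0$. It follows that $G_w(\sigma,\sigma)\ge0$ for every balanced $w$. By adding finitely many balanced vectors, we obtain a single balanced $w$ with all $w_i>0$ and with $G_w(\sigma,\sigma)>0$ for all $\sigma\in\Omega$.

The points $z_\sigma=\big(\sqrt{w_i/k(w)}\,\sigma(\alpha_i)\big)_i$, $\sigma\in\Omega$, are then distinct and lie in the open unit ball. The matrix

$$\frac1{G_w(\sigma,\rho)}=\frac1{k(w)}\sum_{j\ge0}(z_\sigma^T\bar z_\rho)^j,\qquad\sigma,\rho\in\Omega,$$

is positive definite. Indeed, it is a sum of positive semidefinite matrices, and a null vector would give a linear relation among the values of all polynomials at these distinct points.

On $\Omega\times\Omega$, the matrix $M$ is the entrywise product of this matrix and the positive semidefinite matrix in (5.1), whose diagonal is positive. By the Schur product theorem, $M$ is positive definite there. So $\sum_{\sigma,\rho}M_{\sigma\rho}>0$, contrary to (5.1). □

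**Theorem 5.1** *Let $\mathcal P\subset(1,\infty)$ be a finite set that consists of algebraic numbers or has at most three elements. The following are equivalent.*

*(a) The second-order cone $K_2$ is $\mathcal P$-representable.*

*(b) Some closed semialgebraic set other than a polyhedron is $\mathcal P$-representable.*

*(c) Condition* (C) *holds.*

**Proof.** Clearly (a) implies (b), and (b) implies (c) by Theorem 3.1. For algebraic exponents, (c) implies (a) by Lemma 5.1 and Theorem 4.1.

Now let $r\le3$ and assume (C). It suffices to find a subset of algebraic exponents that satisfies (C). A rational exponent satisfies (C) by itself, so suppose there is none. Let $e\ge1$ be the dimension of the span of the $\alpha_i$ in the rational vector space $\mathbb R/\mathbb Q$.

If $e=1$, then $\alpha_i=a_i\alpha_1+b_i$ with rational $a_i\ne0$ and $b_i$. Were $\alpha_1$ transcendental, some $\sigma$ would give $|\sigma(\alpha_i)|>1$ for all $i$, violating (C). So all exponents are algebraic.

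If $e\ge2$, the balanced vectors lie in a space of dimension $r-e\le1$, and so are multiples of one vector $w$. For $w_i>0$, condition (C) bounds $|\sigma(\alpha_i)|$ uniformly in $\sigma$. These exponents are therefore algebraic, and they satisfy (C). □

## 6 Applications

### 6.1 The p-order cone and its dual

Call $p$ *stable* if it satisfies (1.2).

**Theorem 6.1** *Let $1<p<\infty$ and $1/p+1/q=1$. Then $K_2$ is $\{p,q\}$-representable if and only if $p$ is stable. If $p$ is not stable, every closed semialgebraic $\{p,q\}$-representable set is a polyhedron.*

**Proof.** We apply Theorem 5.1. A rational $p$ is stable and satisfies (C). For irrational $p$, the balanced vectors are the positive integer multiples of $(1;1)$. So (C) says that

$$|1/\sigma(p)|^2+|1-1/\sigma(p)|^2<1\qquad\text{for all }\sigma.$$

This is the inequality $1+|\sigma(p)-1|^2<|\sigma(p)|^2$, that is, $\operatorname{Re}\sigma(p)>1$. It fails for some $\sigma$ when $p$ is transcendental. □

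For algebraic $p$, the question is thus decided by the Routh–Hurwitz test on the minimal polynomial of $1-p$.

### 6.2 Sums of Euclidean norms

**Corollary 6.1** *Let $p$ be stable. Every instance of (1.1) with the Euclidean norm can be written as a conic program over $O(md)$ copies of $K_p$, $K_q$ and the half-line, with the same optimal value and the same optimal $x$. The implied constant depends only on $p$.*

**Proof.** Write each of the $m$ constraints $t_i\ge\|c_i-A_i^Tx\|_2$ with $O(d)$ copies of $K_2$. Replace each copy by one fixed representation from Theorem 4.1. □

This covers the Euclidean facility location and fixed-topology Steiner problems of [16]. The constant cannot be made uniform in $p$.

**Corollary 6.2** *For each $n$, only finitely many $p\in(1,\infty)$ admit a $\{p,q\}$-representation of $K_2$ with $\dim\mathcal K\le n$.*

**Proof.** In (2.1) we may assume that $y$ has at most $n$ coordinates. The set of such $p$ is then definable in the real exponential field, and so is a finite union of points and intervals [7]. It is countable by Theorem 6.1. □

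## 7 Examples

Table 1 applies Theorem 6.1 to several exponents.

| $p$ | least real part of a conjugate | $K_2$ is $\{p,q\}$-representable |
|---|---|---|
| $\sqrt2$ | $-1.41$ | no |
| $2+\sqrt2$ | $0.59$ | no |
| $3+\sqrt2$ | $1.59$ | yes |
| $1+\sqrt[3]2$ | $0.37$ | no |
| $2+\sqrt[3]2$ | $1.37$ | yes |

Table 1: Stable and unstable exponents.

Both answers occur on dense sets of quadratic irrationals. For rational $a>1$ and small rational $\epsilon\ne0$, the number $a+\epsilon\sqrt2$ is stable. No rational multiple of $\sqrt2$ is stable.

For $p=3+\sqrt3$ and $q=3-\sqrt3$, the cancellation can be checked by hand. Take $w=(1;1)$, so that $\hat F_1=(e^{\gamma t/p}-1)(e^{\gamma t/q}-1)$. Lemma 4.2, with $\gamma=p$ and with $\gamma=q$, shows that $\mathcal C$ contains

$$(e^t-1)(e^{(p-1)t}-1)+e^{(p-1)t}(e^t-1)(e^{(q-1)t}-1)=(e^t-1)(e^{4t}-1).$$

Lemma 4.1 now applies with $s(t)=(1+e^t+e^{2t}+e^{3t})/4$.

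Finally, let $p_1=\pi$ and $p_2=5-\pi$, and let $\mathcal P$ consist of these exponents and their duals $q_1,q_2$. Let $w^j$ be the indicator vector of $\{p_j,q_j\}$. Then $Q_{w^j,p_j}=2\phi(1)\phi(p_j-1)$, and so

$$Q_{w^1,p_1}+Q_{w^2,p_2}=6\,\phi(1)^2.$$

By Theorem 4.1, these four transcendental exponents represent $K_2$. The proof of Theorem 5.1 shows that three transcendental exponents never do.

## 8 Conclusions

We have determined, for every real $p\in(1,\infty)$, whether the two cones of the $p$-norm problem represent the cone of the Euclidean problem. They do exactly when $p$ is algebraic and all its conjugates have real part greater than 1. Condition (C) gives the answer for every finite set of algebraic exponents and for every set of at most three exponents.

For four or more exponents, some of them transcendental, we have proved only that (C) is necessary and that a certificate is sufficient. We do not know whether (C) always yields a certificate. We have also not estimated the size of the representations in terms of the degree and height of $p$. The results concern exact modeling and do not give a faster algorithm for (1.1).
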